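\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbf S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\tv}{d_{\textsc{tv}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\tsym}{t_{\mathsf{mix}}^{\mathsf{sym}}}
\newcommand{\Gap}{\mathsf{Gap}^{\mathsf{sym}}}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
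\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[A sharp threshold for symmetric mixing]{A sharp threshold for symmetric mixing of Langevin dynamics for strongly spiked matrices with log-concave noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gheissari, Grant and Yu showed that for a Gaussian Wigner matrix with a large spherical spike, low-temperature Langevin dynamics mixes rapidly from every symmetric initialization. We determine how far this extends to the likelihood of non-Gaussian noise. Suppose that the noise entries are independent, with negative log-densities of curvature between $1$ and $\kappa$. Suppose also that the signal-to-noise ratio $\theta$ and the rescaled inverse temperature $\alpha$ are large constants; this regime includes the posterior.

If $\kappa<2$, the spectral gap on even functions is bounded below, and every initialization invariant under $x\mapsto-x$ mixes in time $O(N)$. For every $\kappa>2$, we construct a Wigner noise with Gaussian diagonal for which symmetric mixing is exponentially slow. The largest exponential rate in the class is $\alpha\big(\frac{(\kappa-2)^2}{8(\kappa-1)}+o(1)\big)$ as $\alpha,\theta\to\infty$. For $\kappa>4+2\sqrt2$, the rate in our example exceeds the free energy cost of the equator, which is the exact worst-case rate for Gaussian noise. In contrast, for every $\kappa$ and every Wigner noise in the class whose log-density has bounded third derivative, the uniform initialization mixes in time $\Theta(\log N)$.
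\end{abstract}

\maketitle

\section{Introduction}

In the spiked Wigner model, one tries to recover a uniformly random unit vector $v\in\R^N$ from a symmetric matrix $Y$ with entries
\begin{align}\label{eq:model}
Y_{ij}=\theta\sqrt N\,v_iv_j+w_{ij}\quad(i<j)\,,\qquad Y_{ii}=\theta\sqrt N\,v_i^2+\sqrt2\,w_{ii}\,.
\end{align}
Here the noise variables $(w_{ij})_{i\le j}$ are independent of each other and of $v$. When they are standard Gaussians, the log-likelihood is a quadratic form on the sphere.

Gheissari, Grant and Yu~\cite{GGY} analyzed Langevin dynamics for this quadratic form. At large constant $\theta$ and low temperature, they established three facts:
\begin{enumerate}
\item[(a)] the uniform initialization mixes in time $O(\log N)$;
\item[(b)] so does every initialization that is symmetric with respect to the top eigenvector;
\item[(c)] the worst-case mixing time is exponential, with rate equal to the free energy cost of the equator.
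\end{enumerate}
Thus the sign of the spike is the only thing that the dynamics is slow to forget. For quadratic Hamiltonians, the dynamics on bounded time intervals had been described in~\cite{LSS}. More recently, Chen, Giapitzakis and Shen~\cite{CGS} proved weak recovery in $O(\log N)$ steps from a random start for a discretized, softly constrained dynamics, at every $\theta>1$ and low enough temperature.

Both~\cite[Remark 1.3]{GGY} and~\cite{CGS} allow non-Gaussian noise, but they keep the Hamiltonian quadratic. It is then no longer the log-likelihood, and its maximizer is a suboptimal estimator~\cite{PWBM}. One would like to know whether (a)--(c) hold for the true likelihood, and in particular for the posterior. The equilibrium theory suggests that they should. For bounded product priors, the limiting free energy and the large deviations of the overlap with $v$ depend on smooth noise only through its Fisher information. This is known as channel universality~\cite{LKZ,KXZ,GKKZ}.

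A warning comes from the optimization literature. For noiseless rank-one matrix sensing on $\R^N$, a well-conditioned loss has no spurious local minima~\cite{BNS}, but such minima can appear once the condition number reaches $3$, and this value is sharp~\cite{ZSL}. See also~\cite{ZLTW} for an example with entrywise weights, and~\cite{HLB} for guarantees for general losses of condition number below $2$. These results concern critical points of unconstrained problems. They do not bound mixing times at a dimension-free temperature, nor do they say whether identically distributed noise can create wells of extensive depth.

In this paper we test (a)--(c) against strongly log-concave noise of condition number $\kappa$. When the signal and the inverse temperature are large constants, we find the following.
\begin{itemize}
\item Polynomial mixing from all symmetric initializations holds for every such noise when $\kappa<2$, and fails for some Wigner noise whenever $\kappa>2$. We also find the largest possible exponential rate, to leading order.
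\item The identity (c) fails for some Wigner noise whenever $\kappa>4+2\sqrt2$.
\item Statement (a) holds for every $\kappa$, for Wigner noise whose log-density has bounded third derivative.
\end{itemize}

\subsection{Main Results}

Let $w_{ij}$ have density $e^{-\ell_{ij}}$, with $\ell_{ij}$ smooth. We say that the noise belongs to $\mathcal N_\kappa$ if
\[
1\le\ell_{ij}''\le\kappa\qquad\text{for all }i\le j\,.
\]
The functions $\ell_{ij}$ may depend on $i$, $j$ and $N$. We call the noise \emph{Wigner} if $\ell_{ij}=\ell$ for $i<j$ and $\ell_{ii}=\ell_{\mathrm d}$, for two functions that do not depend on $N$. In that case $J=\E\,\ell'(w_{12})^2=\E\,\ell''(w_{12})$ denotes the Fisher information.

For a symmetric matrix $Q$, the normalized negative log-likelihood is
\begin{align}\label{eq:Phi}
\Phi(Q)=\frac1{\theta^2N}\bigg[\sum_{i<j}\ell_{ij}\big(Y_{ij}-\theta\sqrt N Q_{ij}\big)+\sum_i\ell_{ii}\Big(\frac{Y_{ii}-\theta\sqrt NQ_{ii}}{\sqrt2}\Big)\bigg]\,.
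\end{align}
On the unit sphere $\Sp\subset\R^N$, with uniform probability measure $dx$, set $f(x)=\Phi(xx^T)-\Phi(vv^T)$. For $\alpha>0$, the Gibbs measure and the generator of the Langevin dynamics $X_t$ are
\begin{align}\label{eq:generator}
\pi_\alpha(dx)\propto e^{-nf(x)}\,dx\,,\qquad \cL=\frac1n\Delta_{\Sp}-\nabla f\cdot\nabla\,,\qquad\text{where}\quad n=\alpha N\,.
\end{align}
The posterior corresponds to $\alpha=\theta^2$. For standard Gaussian noise, this is the dynamics of~\cite{GGY} at inverse temperature $\beta=\alpha/\theta$, with space rescaled by $\sqrt N$ and time by the constant $\theta$.

\begin{definition}
Let $P^t_\nu$ be the law of $X_t$ when $X_0\sim\nu$. The mixing time $\tmix$ is the infimum of the times $t$ such that $\tv(P^t_\nu,\pi_\alpha)\le1/4$ for all $\nu$. The symmetric mixing time $\tsym$ is defined in the same way, using only laws $\nu$ that are invariant under $x\mapsto-x$. The symmetric spectral gap is
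\[
\Gap=\inf_{\psi}\frac{\mathcal E(\psi)}{\Var_{\pi_\alpha}(\psi)}\,,\qquad \mathcal E(\psi)=\frac1n\int|\nabla\psi|^2\,d\pi_\alpha\,,
\]
where $\psi$ ranges over smooth, even, non-constant functions.
\end{definition}

\begin{remark}
The symmetry used in~\cite{GGY} is the reflection along the top eigenvector. That reflection need not preserve a non-quadratic likelihood, so we use $x\mapsto-x$. For Gaussian noise the two notions give the same $O(\log N)$ bound, by~\cite[Lemma 5.3]{GGY}. Our lower bounds hold for initializations that have both symmetries at once.
\end{remark}

Throughout, all parameters are fixed as $N\to\infty$. ``With high probability'' means with probability $1-o(1)$ over $(v,w)$. Define
\[
\Gamma(\kappa)=\frac{(\kappa-2)^2}{8(\kappa-1)}\quad\text{for }\kappa\ge2\,,\qquad\Gamma(\kappa)=0\quad\text{for }1\le\kappa\le2\,.
\]

\begin{theorem}\label{thm:threshold}
Fix $\kappa\ge1$ and $\eps>0$. There is $C(\kappa,\eps)$ such that the following hold for all $\alpha,\theta\ge C(\kappa,\eps)$.
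\begin{enumerate}
\item If $\kappa<2$, then for every noise in $\mathcal N_\kappa$, with high probability $\Gap\ge(2-\kappa)/20$ and $\tsym=O(N)$.
\item For every noise in $\mathcal N_\kappa$, with high probability $\tsym\le\exp[(\Gamma(\kappa)+\eps)\alpha N]$.
\item If $\kappa>2$, there is a Wigner noise in $\mathcal N_\kappa$, depending only on $\kappa$ and $\eps$, for which with high probability
\[
\tsym\ge\exp[(\Gamma(\kappa)-\eps)\alpha N]\,.
\]
Its diagonal variables $w_{ii}$ are standard Gaussians, and $\ell$ is even with $\ell'''$ bounded.
\end{enumerate}
\end{theorem}

The noise in item (3) is obtained from the GOE by thinning the far tails of the off-diagonal entries: $\ell''=1$ on a long interval, and $\ell''=\kappa$ beyond it. Its entry law can be taken arbitrarily close to the Gaussian in total variation and in Fisher information. Item (3) is a special case of the following criterion, which does not require log-concavity.

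\begin{theorem}\label{thm:traps}
Consider a Wigner noise such that $\ell''(t)\to k\in(0,\infty)$ as $|t|\to\infty$. Suppose either that $w_{ii}\sim\mathcal N(0,1/d)$ for some $d>0$, or that the diagonal is unobserved. In the second case, omit the second sum in~\eqref{eq:Phi} and set $d=0$. Assume that $k>J+d$, and put
\[
\mu=\min\{d,\inf\ell''\}\,,\qquad\gamma=\frac{(k-J-d)^2}{4(2k-d-\mu)}>0\,.
\]
Fix $\eps>0$ and $\alpha,\theta\ge C(\ell,d,\eps)$. With high probability, for every $u\in\Sp$ there is a law $\nu$, invariant under both $x\mapsto-x$ and $x\mapsto x-2\ip xuu$, such that
\[
\tv(P^t_\nu,\pi_\alpha)\ge1-o(1)\qquad\text{for all }t\le\exp[(\gamma-\eps)\alpha N]\,.
\]
\end{theorem}

\begin{remark}
The model is often posed with only the entries $i<j$ observed, as in~\cite{GKKZ}. In that version, slow mixing occurs at condition numbers arbitrarily close to $1$. Indeed, the mixture $\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$ has $\ell''(t)=1-a^2\cosh^{-2}(at)$. Hence $k=1>J$, and Theorem~\ref{thm:traps} applies with $d=0$ for every $a>0$.
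\end{remark}

For Gaussian noise, \cite[Theorem 1.3]{GGY} identifies $\lim\frac1N\log\tmix$ with the free energy cost of a thin band around the equator of the top eigenvector. When $\kappa$ is large, no choice of equator makes this true in our example.

\begin{corollary}\label{cor:rate}
Fix $\kappa>2$ and $\eps>0$. The noise in item (3) of Theorem~\ref{thm:threshold} can be chosen so that for all $\alpha,\theta\ge C(\kappa,\eps)$ and every fixed $\delta>0$, with high probability,
\[
\sup_{u\in\Sp}\Big[-\frac1N\log\pi_\alpha(|\ip xu|\le\delta)\Big]\le\Big(\frac12+\eps\Big)\alpha\,,\qquad\text{while}\qquad\frac1N\log\tmix\ge(\Gamma(\kappa)-\eps)\alpha\,.
\]
\end{corollary}

For $\kappa>2$, we have $\Gamma(\kappa)>1/2$ exactly when $\kappa>4+2\sqrt2$. Moreover $\Gamma(\kappa)\to\infty$, so the ratio of the two rates can be arbitrarily large.

Our last theorem shows that the uniform initialization avoids these wells.

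\begin{theorem}\label{thm:uniform}
For every $\kappa\ge1$ there are $C(\kappa),c(\kappa)>0$ with the following property. Consider a Wigner noise in $\mathcal N_\kappa$ with $\ell'''$ bounded. Let $\alpha,\theta\ge C(\kappa)$, and let $\nu$ be uniform on $\Sp$. Then, in probability,
\[
\tv\big(P_\nu^{c(\kappa)\log N},\pi_\alpha\big)\to1\qquad\text{and}\qquad\tv\big(P_\nu^{3\log N},\pi_\alpha\big)\to0\,.
\]
\end{theorem}

This applies to the example in Theorem~\ref{thm:threshold}. There, the uniform and symmetric mixing times, which have the same order in the Gaussian model, are respectively logarithmic and exponential.

\begin{remark}
Several questions remain open. For $\kappa<2$ our bound on $\tsym$ is $O(N)$, and we do not know whether $O(\log N)$ holds. At $\kappa=2$ we only have item (2). We have not found the threshold in the subclass $\ell_{\mathrm d}=\ell$. Finally, we need $\alpha$ to be large, whereas~\cite{GGY} treats every $\alpha>1$ for Gaussian noise.
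\end{remark}

\subsection{Outline and proof ideas}

\subsubsection{Upper bounds from meridians}
The map $x\mapsto xx^T$ sends each meridian from $v$ to $-v$ to a round circle in the space of matrices, and $\Phi$ is strongly convex on that space. In Section~\ref{sec:prelim} we show that, up to a small error, such a function has only one local minimum on the circle when $\kappa<2$. For larger $\kappa$, the intersecting chords theorem shows that any other well has depth at most $\Gamma(\kappa)$. In Section~\ref{sec:upper} we turn these facts into Hardy inequalities on meridians, and combine them with the Bakry--\'Emery criterion on two caps. The use of caps follows~\cite{GGY}. The gluing is in the spirit of~\cite{BBCG}, and bounding a spectral gap by the depth of wells goes back to~\cite{HKS}.

\subsubsection{Wells on the coordinate axes}
Channel universality rests on the shifts $\theta\sqrt Nx_ix_j$ being small. Near a coordinate axis this fails for one row of the matrix. To leave the axis, the dynamics must create residuals of order $\theta$ in that row, and these are charged at the tail curvature $k$. The gain from aligning with $v$ is governed by $J$, and the gain from the diagonal by $d$. A well therefore forms when $k>J+d$. This is proved in Section~\ref{sec:lower}.

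\subsubsection{The uniform initialization}
In Section~\ref{sec:uniform} we show that the dynamics stays delocalized until it finds the spike. Since $\ell''\ge1$, localized errors grow at rate at most about $J-1$, while the overlap grows at rate about $J$. To see that the overlap starts to grow, we compare two trajectories whose initial points differ only in the unstable direction. This device is adapted from~\cite{JGNKJ}.

\section{Some preliminary landscape computations}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Gradients of $\Phi$ are taken in the Frobenius inner product. We use two standard facts. First, a symmetric matrix with independent centered entries of sub-Gaussian norm at most $L$ has operator norm at most $CL\sqrt N$ with high probability~\cite[Corollary 4.4.8]{Ver}. Second, a spherical cap of fixed radius has measure at least $e^{-CN}$, where $C$ depends on the radius.

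In this section and the next, the noise belongs to $\mathcal N_\kappa$. Differentiating~\eqref{eq:Phi} gives
\begin{align}\label{eq:hessian}
\nabla^2\Phi(Q)[U,U]=\frac12\sum_{i,j}\omega_{ij}(Q)U_{ij}^2\,,\qquad 2\nabla\Phi(vv^T)=-\Xi\,.
\end{align}
Here $\omega_{ij}(Q)\in[1,\kappa]$ is $\ell_{ij}''$ evaluated at the corresponding argument in~\eqref{eq:Phi}, and
\[
\Xi_{ij}=\frac{\ell_{ij}'(w_{ij})}{\theta\sqrt N}\quad(i<j)\,,\qquad\Xi_{ii}=\frac{\sqrt2\,\ell_{ii}'(w_{ii})}{\theta\sqrt N}\,.
\]
The inequality $\ell_{ij}(w-t)\le\ell_{ij}(w)-t\ell_{ij}'(w)+\kappa t^2/2$, exponentiated and integrated in $w$, gives
\begin{align}\label{eq:score}
\E\,e^{t\ell_{ij}'(w_{ij})}\le e^{\kappa t^2/2}\qquad\text{for all }t\in\R\,.
\end{align}
So the scores are centered and sub-Gaussian, and with high probability
\begin{align}\label{eq:eta}
\|\Xi\|\le\eta:=C_0\sqrt\kappa/\theta
\end{align}
for an absolute constant $C_0$. We work on this event.

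Remove the linear part of $\Phi$ by setting
\[
\Phi_0(Q)=\Phi(Q)-\Phi(vv^T)+\tfrac12\ip{\Xi}{Q-vv^T}\,,\qquad f_0(x)=\Phi_0(xx^T)\,.
\]
Both $\Phi_0$ and its gradient vanish at $vv^T$, and its Hessian lies between $1/2$ and $\kappa/2$. Along any unit-speed great circle, $f-f_0$ and its first two derivatives are bounded by $\eta$, $\eta$ and $2\eta$, respectively.

\begin{lemma}\label{lem:meridian}
Let $z\perp v$ be a unit vector. For $\varphi\in[0,\pi]$, let $x(\varphi)=v\cos\varphi+z\sin\varphi$ and $g(\varphi)=f_0(x(\varphi))$. Then for $0<\varphi_-\le\varphi\le\varphi_+<\pi$,
\begin{align}
\tfrac12\sin^2\varphi\le g(\varphi)&\le\tfrac\kappa2\sin^2\varphi\,,\label{eq:g-size}\\
g''(\varphi)&\le\kappa-2+2\cot\varphi\;g'(\varphi)\,,\label{eq:g-concave}\\
\min\{g(\varphi_-),g(\varphi_+)\}&\le g(\varphi)+\Gamma(\kappa)\,.\label{eq:g-depth}
\end{align}
\end{lemma}

\begin{proof}
The curve
\[
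Q(\varphi)=x(\varphi)x(\varphi)^T=\tfrac12(vv^T+zz^T)+\tfrac12\cos2\varphi\,(vv^T-zz^T)+\tfrac12\sin2\varphi\,(vz^T+zv^T)
\]
goes once around a planar circle, starting and ending at $vv^T$. With $D=Q(\varphi)-vv^T$, direct computation gives
\[
\|D\|_F^2=2\sin^2\varphi\,,\qquad\|Q'\|_F^2=2\,,\qquad Q''=2\cot\varphi\;Q'-\frac2{\sin^2\varphi}D\,.
\]
The first identity and the Hessian bounds give~\eqref{eq:g-size}. They also give $\ip{\nabla\Phi_0(Q)}D\ge\sin^2\varphi$. Therefore
\[
g''=\nabla^2\Phi_0[Q',Q']+2\cot\varphi\;g'-\frac2{\sin^2\varphi}\ip{\nabla\Phi_0(Q)}{D}\le\kappa+2\cot\varphi\;g'-2\,,
\]
which is~\eqref{eq:g-concave}.

For~\eqref{eq:g-depth}, we may assume $\varphi_-<\varphi<\varphi_+$. Write $Q_\pm=Q(\varphi_\pm)$. The chord from $Q_-$ to $Q_+$ crosses the chord from $vv^T$ to $Q(\varphi)$ at a point
\[
Q_*=pQ_-+(1-p)Q_+=qQ(\varphi)+(1-q)vv^T\,,\qquad p,q\in(0,1)\,.
\]
By the intersecting chords theorem, $p(1-p)\|Q_+-Q_-\|_F^2=q(1-q)\|D\|_F^2$. Use the upper Hessian bound on the first chord and the lower Hessian bound on the second:
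\begin{align*}
pg(\varphi_-)+(1-p)g(\varphi_+)&\le\Phi_0(Q_*)+\tfrac\kappa4\,p(1-p)\|Q_+-Q_-\|_F^2\,,\\
\Phi_0(Q_*)&\le qg(\varphi)-\tfrac14\,q(1-q)\|D\|_F^2\,.
\end{align*}
Adding these and using the lower bound in~\eqref{eq:g-size}, we obtain
\[
\min\{g(\varphi_-),g(\varphi_+)\}-g(\varphi)\le\frac{\sin^2\varphi}2\,(1-q)\big((\kappa-1)q-1\big)\,.
\]
The maximum of $(1-q)((\kappa-1)q-1)$ over $q\in[0,1]$ is $2\Gamma(\kappa)$.
\end{proof}

Set $\varphi_0=1/(8\kappa)$. Let $\cC_\pm$ be the closed caps of radius $\varphi_0$ around $\pm v$, and let $\cC=\cC_+\cup\cC_-$.

\begin{lemma}\label{lem:caps}
If $\alpha,\theta\ge C(\kappa)$, the following hold.
\begin{enumerate}
\item The spherical Hessian satisfies $\Hess f\succeq\frac12$ on $\cC$, and $\Hess f\succeq-2\kappa$ on $\Sp$.
\item $\pi_\alpha(\cC)\ge1-e^{-N}$.
\item Uniformly over starting points within angle $\varphi_0/2$ of $\pm v$, the dynamics hits $\partial\cC_\pm$ before time $3\log N$ with probability $o(1)$.
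\end{enumerate}
\end{lemma}

\begin{proof}
Take any unit-speed great circle through a point $x$ at angle $\varphi$ from $v$. Its image under $x\mapsto xx^T$ satisfies $\|Q'\|_F^2=2$ and $\|Q''\|_F=2\sqrt2$. Also $\|\nabla\Phi_0(xx^T)\|_F\le\kappa\sin\varphi/\sqrt2$. Hence $\Hess f\succeq1-2\kappa\sin\varphi-2\eta$, which gives (1) when $\eta\le1/8$.

By~\eqref{eq:g-size}, $f\ge\frac12\sin^2\varphi_0-\eta$ outside $\cC$. On a smaller cap, whose radius depends only on $\kappa$, we have $f\le\frac14\sin^2\varphi_0+\eta$. Thus $\pi_\alpha(\cC^c)\le\exp[C N-n(\frac14\sin^2\varphi_0-2\eta)]$ with $C=C(\kappa)$, which gives (2).

The angle $\varphi_t$ between $X_t$ and $v$ satisfies
\[
d\varphi_t=\Big(-\partial_\varphi f(X_t)+\frac{N-2}n\cot\varphi_t\Big)dt+\sqrt{2/n}\,dW_t\,.
\]
By (1), $\partial_\varphi f\ge\varphi/2-\eta$ on $\cC_+$. So for large $\alpha,\theta$, the drift is negative when $\varphi_t\in[\varphi_0/2,\varphi_0]$. Crossing this interval upwards requires $\sqrt{2/n}\,W$ to oscillate by $\varphi_0/2$. On $[0,3\log N]$ this has probability $o(1)$. The cap $\cC_-$ is symmetric.
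\end{proof}

We will use the following standard consequences of a curvature bound. See~\cite[Sections 4.7, 4.8 and 5.6]{BGL}, and~\cite[Chapter 3]{Wang} for manifolds with convex boundary.

\begin{theorem}\label{thm:BE}
Let $\Omega$ be $\Sp$ or a closed cap of radius less than $\pi/2$. Let $P_t$ be the semigroup of $\cL$ on $\Omega$, with reflection at the boundary. If $\Hess f\succeq c_0\ne0$ on $\Omega$, then for bounded $\psi$, $t>0$ and $x,y\in\Omega$,
\begin{align}
|\nabla P_t\psi|^2&\le\frac{nc_0}{e^{2c_0t}-1}\|\psi\|_\infty^2\,,\label{eq:gradient}\\
(P_t\psi(x))^2&\le P_t(\psi^2)(y)\,\exp\Big(\frac{nc_0\operatorname{dist}(x,y)^2}{e^{2c_0t}-1}\Big)\,.\label{eq:harnack}
\end{align}
If $c_0>0$, then $\Var_{\pi_\alpha(\cdot\mid\Omega)}(\psi)\le(nc_0)^{-1}\int|\nabla\psi|^2\,d\pi_\alpha(\cdot\mid\Omega)$ for all smooth $\psi$.
\end{theorem}

\section{Upper bounds on the symmetric mixing time}\label{sec:upper}

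\subsection{A Hardy inequality on each meridian}
In the polar coordinates $(\varphi,z)$ of Lemma~\ref{lem:meridian}, the measure $\pi_\alpha$ is proportional to $e^{-nh_z(\varphi)}\,d\varphi\,dz$, where
\[
h_z(\varphi)=f(x(\varphi))-\frac{N-2}n\log\sin\varphi\,.
\]
Let $I=[\varphi_0/2,\pi-\varphi_0/2]$. Uniformly in $z$ and $N$,
\begin{align}\label{eq:h-close}
\|h_z-g\|_{C^2(I)}\le C(\kappa)\,(\eta+1/\alpha)\,.
\end{align}

\begin{lemma}\label{lem:hardy}
Let $\alpha,\theta\ge C(\kappa,\eps)$, and let $N$ be large. For every $z$, and every smooth $\psi$ on $I$ that vanishes at both endpoints,
\[
\int_I\psi^2e^{-nh_z}\le\frac{\mathsf K}n\int_I(\psi')^2e^{-nh_z}\,,\qquad\text{where}\quad\mathsf K=16n\,e^{n(\Gamma(\kappa)+\eps/2)}\,.
\]
If $\kappa<2$, the same holds with $\mathsf K=8/(2-\kappa)$.
\end{lemma}

\begin{proof}
Write $h=h_z$. A point $\varphi\in I$ splits $I$ into two intervals. Apply~\eqref{eq:g-depth} to maximizers of $g$ on these intervals, and use~\eqref{eq:h-close}. On one of the two, call it $I'$, we get $h\le h(\varphi)+\Gamma(\kappa)+\eps/2$. Since $\psi$ vanishes at the other end of $I'$, the Cauchy--Schwarz inequality gives
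\[
\psi(\varphi)^2e^{-nh(\varphi)}\le\int_{I'}e^{n(h-h(\varphi))}\int_{I'}(\psi')^2e^{-nh}\le4e^{n(\Gamma(\kappa)+\eps/2)}\int_I(\psi')^2e^{-nh}\,.
\]
Integrating in $\varphi$ proves the first claim.

Now let $\kappa<2$. By~\eqref{eq:g-concave} and~\eqref{eq:h-close}, we have $h''\le-\frac{2-\kappa}2+C|h'|$ on $I$, with $C=2\cot(\varphi_0/2)$. For large $N$ it follows that
\[
\frac n2(h')^2-h''\ge\frac{2-\kappa}2-\frac{C^2}{2n}\ge\frac{2-\kappa}4\,.
\]
On the other hand, integration by parts gives
\[
\int_I\psi^2\big(n(h')^2-h''\big)e^{-nh}=2\int_I\psi\psi'h'e^{-nh}\le\frac n2\int_I\psi^2(h')^2e^{-nh}+\frac2n\int_I(\psi')^2e^{-nh}\,.
\]
The last two displays prove the second claim.
\end{proof}

\subsection{From meridians to the sphere}

\begin{proof}[Proof of items (1) and (2) of Theorem~\ref{thm:threshold}]
Let $\psi$ be smooth and even. Its conditional means on $\cC_+$ and $\cC_-$ agree, so after subtracting a constant we may assume that both vanish. By Lemma~\ref{lem:caps} and Theorem~\ref{thm:BE},
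\[
\int_\cC\psi^2\,d\pi_\alpha\le2\mathcal E(\psi)\,.
\]
Fix a smooth function $\chi(\varphi)\in[0,1]$ that equals $1$ on $[\varphi_0,\pi-\varphi_0]$ and vanishes outside $I$. Apply Lemma~\ref{lem:hardy} to $\chi\psi$ on each meridian, and integrate over $z$. Since $|\partial_\varphi\psi|\le|\nabla\psi|$ and $\chi'$ is supported in $\cC$,
\[
\int_{\cC^c}\psi^2\,d\pi_\alpha\le2\mathsf K\,\mathcal E(\psi)+\frac{2\mathsf K\|\chi'\|_\infty^2}n\int_\cC\psi^2\,d\pi_\alpha\,.
\]
Therefore $1/\Gap\le2+(2+o(1))\mathsf K$. When $\kappa<2$, this is at most $20/(2-\kappa)$.

Next apply~\eqref{eq:harnack} on $\Sp$ with $c_0=-2\kappa$ and $t=1$, and integrate in $y$ against $\pi_\alpha$. This gives $\|P_1\psi\|_\infty\le e^{C(\kappa)n}\|\psi\|_{L^2(\pi_\alpha)}$ for all bounded $\psi$. Let $\nu$ be symmetric, let $|\psi|\le1$, and let $\bar\psi$ be the even part of $\psi$ minus its mean. The semigroup commutes with $x\mapsto-x$, so for $t\ge1$,
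\[
|P^t_\nu(\psi)-\pi_\alpha(\psi)|=|\nu(P_t\bar\psi)|\le e^{C(\kappa)n}\|P_{t-1}\bar\psi\|_{L^2(\pi_\alpha)}\le e^{C(\kappa)n-(t-1)\Gap}\,.
\]
Thus $\tsym\le1+(C(\kappa)n+2)/\Gap$. The two values of $\mathsf K$ give the two items.
\end{proof}

\section{Slow symmetric mixing above the threshold}\label{sec:lower}

In this section we assume the hypotheses of Theorem~\ref{thm:traps}. Constants may depend on $\ell$ and $d$, but not on $\alpha,\theta\ge1$.

\subsection{The energy barrier around an axis}
Define
\[
V(s)=\frac{k-J-d}2\,s-\frac{2k-d-\mu}4\,s^2\,,\qquad s_*=\frac{k-J-d}{2k-d-\mu}\,.
\]
Since $\mu\le J$ and $J>0$, we have $0<s_*<1/2$. The maximum of $V$ is $V(s_*)=\gamma$.

\begin{lemma}\label{lem:axis}
Fix $\eps>0$ and $\theta\ge C(\eps)$. With high probability, there are numbers $c_1,\dots,c_N$ such that for every $i$ and every $x\in\Sp$, with $s=1-x_i^2$,
\[
V(s)-\eps\le\Phi(xx^T)-c_i\le Cs+\eps\,.
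\]
Moreover $|\nabla f|\le C$ on $\Sp$. The constant $C$ in these two bounds does not depend on $\eps$.
\end{lemma}

\begin{proof}
The function $\ell''$ is bounded, and $w_{12}$ is sub-Gaussian because $k>0$. So with high probability
\[
\|v\|_\infty\le\frac{\log N}{\sqrt N}\,,\qquad\max_i\sum_{j\ne i}Y_{ij}^2\le CN\,,
\]
and also $\max_j|Y_{jj}|\le\log N$ if $d>0$.

Let $\Lambda$ be the symmetric matrix with zero diagonal and $\Lambda_{jl}=\ell'(Y_{jl})/(\theta\sqrt N)$. The function $t\mapsto\E\,\ell'(w_{12}+t)$ vanishes at $0$ and has derivative $J$ there. The shifts $\theta\sqrt Nv_jv_l$ tend to zero uniformly. Hence $\E[\Lambda_{jl}\mid v]=(J+o(1))v_jv_l$, uniformly over $j\ne l$. Given $v$, the variables $\ell'(Y_{jl})$ are independent with bounded sub-Gaussian norms. It follows that with high probability
\begin{align}\label{eq:Lambda}
\|\Lambda-Jvv^T\|\le C/\theta+o(1)\,.
\end{align}
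In particular $\|\nabla\Phi(0)\|\le C$. As the Hessian of $\Phi$ is bounded, this gives $|\nabla f|\le C$.

Fix $i$. Let $y$ be the vector $x$ with its $i$th coordinate set to zero, so that $\|y\|^2=s$. We split $\Phi(xx^T)$ into three parts. Below, ``const'' denotes a quantity that does not depend on $x$.

\smallskip\noindent\textbf{Row $i$.} For every $\eps'>0$ we have $|\ell(t)-kt^2/2|\le\eps't^2+C_{\eps'}$. Also
\[
\frac1{\theta^2N}\sum_{j\ne i}\big(Y_{ij}-\theta\sqrt Nx_iy_j\big)^2=s(1-s)+O(1/\theta)\,.
\]
So the off-diagonal entries of row $i$ contribute $\frac k2s(1-s)+O(\eps'+1/\theta+C_{\eps'}/\theta^2)$.

\smallskip\noindent\textbf{The diagonal.} It contributes
\[
\text{const}+\frac d{4\theta^2N}\sum_j\big(Y_{jj}-\theta\sqrt Nx_j^2\big)^2=\text{const}+\frac d4\big((1-s)^2-1\big)+\frac d4\sum_jy_j^4+o(1)\,.
\]

\smallskip\noindent\textbf{The remaining entries.} By Taylor expansion at $Q=0$, they contribute
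\[
\text{const}-\frac12\ip y{\Lambda y}+\frac14\sum_{j\ne l}\tilde\omega_{jl}\,y_j^2y_l^2\,,
\]
where each $\tilde\omega_{jl}$ is a value of $\ell''$. By~\eqref{eq:Lambda}, the middle term lies in $[-Js/2,0]$, up to an error $O(1/\theta)+o(1)$.

\smallskip
The sum of the two quartic terms in $y$ lies between $\mu s^2/4$ and $Cs^2$. Finally,
\[
\frac k2s(1-s)+\frac d4\big((1-s)^2-1\big)-\frac J2s+\frac\mu4s^2=V(s)\,.
\]
All errors are uniform in $i$ and $x$. We conclude by taking $\eps'$ small and then $\theta$ large.
\end{proof}

\subsection{Lower bounding the escape time}

\begin{proof}[Proof of Theorem~\ref{thm:traps}]
Work on the event of Lemma~\ref{lem:axis}. The sets $\mathcal W_i=\{x_i^2>1-s_*\}$ are disjoint, because $s_*<1/2$. So given $u$, we can choose $i$ with
\[
u_i^2+\pi_\alpha(\mathcal W_i)\le2/N\,.
\]
Write $s=1-x_i^2$. By Lemma~\ref{lem:axis}, there are $0<s_1<s_2<s_*$, depending only on $\ell,d,\eps$, such that
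\begin{align}\label{eq:well}
\Phi(xx^T)\le c_i+2\eps\ \text{ on }\mathcal A=\{s\le s_1\}\,,\qquad\Phi(xx^T)\ge c_i+\gamma-2\eps\ \text{ on }\Sigma=\{s_2\le s\le s_*\}\,.
\end{align}

Let $\mathsf Tx=x-2\ip xuu$, and let $\nu$ be uniform on $\mathcal A\cap\mathsf T\mathcal A$. This law has both required symmetries. The map $\mathsf T$ changes $x_i$ by $O(N^{-1/2})$. So $\mathcal A\cap\mathsf T\mathcal A$ contains $\{s\le s_1/2\}$, and has measure at least $e^{-C_\eps N}$. The partition function cancels in the following product, and~\eqref{eq:well} gives
\begin{align}\label{eq:ratio}
\Big\|\frac{d\nu}{d\pi_\alpha}\Big\|_\infty\pi_\alpha(\Sigma)\le\exp[C_\eps N-n(\gamma-4\eps)]\,.
\end{align}

Let $\chi$ be a fixed smooth function of $s$, equal to $0$ for $s\le s_2$ and to $1$ for $s\ge s_*$. Both $|\cL\chi|$ and $|\nabla\chi|^2$ are at most $C_\eps\mathbf 1_\Sigma$. Start the dynamics from $\pi_\alpha$ and apply It\^o's formula to $\chi(X_t)$. Markov's inequality for the drift and Doob's inequality for the martingale give
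\[
\p_{\pi_\alpha}\Big(\sup_{t'\le t}|\chi(X_{t'})-\chi(X_0)|\ge1\Big)\le2t\int|\cL\chi|\,d\pi_\alpha+8t\,\mathcal E(\chi)\le C_\eps t\,\pi_\alpha(\Sigma)\,.
\]
This event occurs whenever the dynamics starts in $\mathcal A$ and leaves $\mathcal W_i$ by time $t$. Take $\alpha\ge C_\eps/\eps$ and $t\le e^{n(\gamma-6\eps)}$. By~\eqref{eq:ratio}, $P^t_\nu(\mathcal W_i)\ge1-C_\eps e^{-\eps n}$, whereas $\pi_\alpha(\mathcal W_i)\le2/N$. Replacing $\eps$ by $\eps/6$ finishes the proof.
\end{proof}

\subsection{The extremal noise}

\begin{proof}[Proof of item (3) of Theorem~\ref{thm:threshold}]
Let $w_{ii}\sim\mathcal N(0,1)$. Let $e^{-\ell}$ be a smooth even probability density with $1\le\ell''\le\kappa$ and
\[
\ell''(t)=1\quad\text{for }|t|\le R\,,\qquad\ell''(t)=\kappa\quad\text{for }|t|\ge R+1\,.
\]
Then $k=\kappa$, $d=\mu=1$, and $\ell'''$ is bounded. The difference $\ell(t)-\ell(0)$ is at least $t^2/2$, with equality on $[-R,R]$. So $e^{-\ell}$ converges in $L^1$ to the standard Gaussian density as $R\to\infty$, and
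\[
1\le J\le1+(\kappa-1)\,\p(|w_{12}|>R)\to1\,.
\]
Since $\kappa>2$, we have $k>J+d$ for large $R$. Moreover
\[
\gamma=\frac{(\kappa-J-1)^2}{8(\kappa-1)}\to\Gamma(\kappa)\,.
\]
Fix $R$ large and apply Theorem~\ref{thm:traps}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The bound on $\tmix$ follows from $\tmix\ge\tsym$. For the other bound, take $R$ so large that $J\le1+\eps$. Given $u$, choose $i$ and $\mathcal A$ as above.

Apply Lemma~\ref{lem:axis} at $x=v$, where $s=1-o(1)$. Since $V(1)=-J/2$, we get $\Phi(vv^T)\ge c_i-J/2-2\eps$. By~\eqref{eq:well}, $f\le J/2+4\eps$ on $\mathcal A$. By~\eqref{eq:g-size}, $f\ge-\eta$ everywhere.

Under the uniform law on $\mathcal A$, the second moment of $\ip xu$ is at most $u_i^2+1/(N-1)$. So for large $N$, at least half of $\mathcal A$ lies in the band $\{|\ip xu|\le\delta\}$. Therefore
\[
\pi_\alpha(|\ip xu|\le\delta)\ge\tfrac12\exp[-C_\eps N-n(J/2+4\eps+\eta)]\,.
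\]
Take $\alpha$ and $\theta$ large, and rename $\eps$.
\end{proof}

\section{Fast mixing from the uniform initialization}\label{sec:uniform}

We now assume the hypotheses of Theorem~\ref{thm:uniform}, so that $J\in[1,\kappa]$. In this section, constants denoted $C$ may depend on all the fixed parameters.

\subsection{The drift near delocalized points}
Let $E(Q)$ be the matrix with entries $\omega_{ij}(Q)-J\in[1-J,\kappa-J]$. The entries of $E(vv^T)$ above the diagonal are independent, centered and bounded. So with high probability $\|E(vv^T)\|\le C\sqrt N$. For $i\ne j$, the entry $E_{ij}(Q)$ is a $\|\ell'''\|_\infty\theta\sqrt N$-Lipschitz function of $Q_{ij}$. Bounding the operator norm of the change by its Frobenius norm, we get
\begin{align}\label{eq:E}
\|E(Q)\|\le C\sqrt N\qquad\text{whenever }\|Q\|_F\le4\,.
\end{align}

For $x\in\R^N$, write $D=xx^T-vv^T$, and define
\[
A=Jvv^T+\Xi\,,\qquad\mathcal R(x)=\int_0^1E(vv^T+tD)\circ D\,dt\,,\qquad r(x)=\mathcal R(x)x\,.
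\]
By~\eqref{eq:hessian}, $2\nabla\Phi(xx^T)=-\Xi+JD+\mathcal R(x)$. Hence on $\Sp$, the drift $-\nabla f(x)$ is the tangential part of $Ax-r(x)$.

Let $\lambda$ be the top eigenvalue of $A$, let $u$ be a corresponding unit eigenvector, and let $\Pi=\mathrm{Id}-uu^T$. Assume $\eta\le1/4$. By Weyl's inequalities, $|\lambda-J|\le\eta$ and $\|A\Pi\|\le\eta$. The eigenvalue equation shows that the component of $u$ orthogonal to $v$ has norm at most $2\eta$, and that
\[
u=J\ip uv\sum_{m\ge0}\lambda^{-m-1}\Xi^mv\,.
\]
Now $v$ is uniform and independent of $\Xi$. By a union bound, with high probability $\|\Xi^mv\|_\infty\le(m+1)\eta^mN^{-1/2}\log N$ for all $m\ge0$. Consequently,
\begin{align}\label{eq:deloc}
\|u\|_\infty+\|v\|_\infty\le CN^{-1/2}\log N\,.
\end{align}
From now on we fix $(v,w)$ satisfying~\eqref{eq:eta}, \eqref{eq:E} and~\eqref{eq:deloc}. Probabilities refer to the dynamics, and all estimates are uniform over such $(v,w)$.

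Let $K=N^{5b}$, where $b>0$ will be chosen below. Write $\loc(x)$ for the Euclidean distance from $x$ to the cube $\{\|y\|_\infty\le KN^{-1/2}\}$. This is a convex function of $x$.

\begin{lemma}\label{lem:remainder}
Let $\|x\|\le2$, and let $r'(x)$ be the Jacobian of $r$. Then $\|r(x)\|\le10\kappa$ and $\|r'(x)\|\le13\kappa$. Moreover, with $\epsilon(x)=C(K^2N^{-1/2}+\loc(x))$,
\[
\|r(x)\|\le\epsilon(x)\,,\qquad\|r'(x)^Tu\|\le\epsilon(x)\,,\qquad r'(x)\succeq-(J-1)\|x\|^2-\epsilon(x)\,.
\]
\end{lemma}

\begin{proof}
Write $E=E(xx^T)$, and let $a$ be the vector with entries $a_i=\sum_jE_{ij}x_j^2$. The derivative of $\mathcal R$ in direction $h$ is $E\circ(hx^T+xh^T)$. So $r'(x)$ is the symmetric matrix
\[
r'(x)=\mathcal R(x)+E\circ xx^T+\diag(a)\,.
\]
The three terms have norms at most $5\kappa$, $4\kappa$ and $4\kappa$. This gives the first two bounds.

Let $y$ be the point of the cube nearest to $x$, so that $\|y\|\le2$. For any matrix $E(Q)$ as in~\eqref{eq:E},
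\[
\|E(Q)\circ xx^T\|\le\|\diag(y)E(Q)\diag(y)\|+\kappa\|xx^T-yy^T\|_F\le CK^2N^{-1/2}+4\kappa\loc(x)\,.
\]
The same holds with $v$ in place of $x$, and $\loc(v)=0$. This bounds both $\mathcal R(x)$ and $E\circ xx^T$.

It remains to treat $\diag(a)$. Since $E_{ij}\ge1-J$, we have $a_i\ge-(J-1)\|x\|^2$. Let $\tilde a_i=\sum_jE_{ij}y_j^2$. Then $\|\tilde a\|\le\|E\|\,\|y\|_\infty\|y\|\le CK$, and $\|a-\tilde a\|_\infty\le4\kappa\loc(x)$. Hence $\|a\circ u\|\le CK\|u\|_\infty+4\kappa\loc(x)$, and~\eqref{eq:deloc} completes the proof.
\end{proof}

\subsection{Obtaining correlation}
It is convenient to lift the dynamics to $\R^N$. Let $Z_0\sim\mathcal N(0,\mathrm{Id}/N)$, let $B$ be an independent Brownian motion in $\R^N$, and solve
\begin{align}\label{eq:lift}
dZ_t=\big(AZ_t-\rho_t\,r(X_t)\big)dt+\rho_t\sqrt{2/n}\,dB_t\,,\qquad\rho_t=\|Z_t\|\,,\quad X_t=Z_t/\rho_t\,.
\end{align}
The process $\log\rho_t$ has bounded coefficients, so $Z_t$ never vanishes. It\^o's formula for functions homogeneous of degree zero shows that $X_t$ has generator $\cL$. Also $X_0$ is uniform.

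By Lemma~\ref{lem:remainder}, for $\alpha\ge1$ the coefficients of~\eqref{eq:lift} are Lipschitz with a constant depending only on $\kappa$. Here the diffusion matrix is measured in Frobenius norm. So there is $C_\kappa\ge\kappa+1$ such that any two solutions driven by the same $B$ satisfy
\begin{align}\label{eq:gronwall}
\E\|Z_t-\tilde Z_t\|^2\le e^{2C_\kappa t}\,\E\|Z_0-\tilde Z_0\|^2\,.
\end{align}
Set
\[
b=\frac1{200\kappa C_\kappa}\,,\qquad\delta=\frac{\varphi_0}8\,,\qquad t_1=30b\log N\,,\qquad T=\frac{\log N}{2J-\frac12}\,.
\]
Take $\alpha,\theta$ so large that $\eta+1/(\alpha\delta^2)\le b/2$. This requirement depends only on $\kappa$. The choice of $T$ ensures that
\begin{align}\label{eq:T}
t_1<T\le\tfrac23\log N\,,\qquad e^{(J-1)T}\le N^{\frac12-\frac3{8\kappa}}\,,\qquad e^{JT}\ge N^{\frac12+\frac1{8\kappa}}\,.
\end{align}

\begin{proposition}\label{prop:hit}
Let $\tau=\inf\{t:\|\Pi X_t\|\le\delta\}$. With probability $1-o(1)$, we have $t_1<\tau\le T$ and $|\ip{X_{t_1}}u|=o(1)$.
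\end{proposition}

\begin{proof}
Let $\zeta_t=\ip{Z_t}u$. By variation of constants, $Z_t=\zeta_tu+e^{tA}M_t+\xi_t$, where
\[
M_t=\Pi Z_0+\sqrt{2/n}\int_0^t\rho_se^{-sA}\Pi\,dB_s\,,\qquad\dot\xi_t=A\xi_t-\rho_t\Pi r(X_t)\,,\quad\xi_0=0\,.
\]
Let $s_0=N^{-1/(4\kappa)}$, and note that $K^2N^{-1/2}\le s_0$. Define
\[
\sigma=\inf\big\{t:\max\{\loc(X_t),\|\xi_t\|/\rho_t\}\ge s_0\big\}\,,\qquad\bar\tau=\tau\wedge\sigma\wedge T\,.
\]
Each estimate below holds with probability $1-o(1)$. To begin with, $\loc(X_0)=0$ and $\tau>0$.

\smallskip\noindent\textbf{Step 1: the radius.} By It\^o's formula, the drift of $\log\|\Pi Z_t\|$ is
\[
\frac{\ip{\Pi Z}{A\Pi Z}-\rho\ip{\Pi Z}{r(X)}+\frac{N-3}n\rho^2}{\|\Pi Z\|^2}\,.
\]
Up to time $\bar\tau$, we have $\|\Pi Z\|\le\rho\le\|\Pi Z\|/\delta$, and $\|r(X)\|\le Cs_0$ by Lemma~\ref{lem:remainder}. So the drift is at most $b/2+o(1)$ in absolute value. The martingale part has quadratic variation at most $2T/(n\delta^2)=o(1)$. Since $\|\Pi Z_0\|\to1$, we obtain
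\begin{align}\label{eq:radius}
N^{-b}\le\rho_t\le N^b\qquad\text{for }t\le\bar\tau\,.
\end{align}
In what follows, stochastic integrals are stopped if $\rho_t$ exceeds $N^b$.

\smallskip\noindent\textbf{Step 2: the linear part is delocalized.} Each coordinate of $A^mM_t$ is the sum of a centered Gaussian and a martingale. The Gaussian has variance at most $\eta^{2m}/N$. On $[0,T]$, the martingale has quadratic variation at most $2T\eta^{2m}N^{2b+2\eta}/n$. The exponential martingale inequality and a union bound give
\[
\|A^mM_t\|_\infty\le(m+1)\eta^mN^{b+\eta-\frac12}\log^2N\qquad\text{for all }m\ge0\text{ and }t\le\bar\tau\,.
\]
Summing the exponential series, and using $\eta\le b/2$, we get $\|e^{tA}M_t\|_\infty\le N^{3b-1/2}$. By~\eqref{eq:deloc} and~\eqref{eq:radius}, the point $\bar X_t=X_t-\xi_t/\rho_t$ therefore lies in the cube. Thus
\begin{align}\label{eq:loc}
\loc(\bar X_t)=0\,,\qquad\loc(X_t)\le\|\xi_t\|/\rho_t\qquad\text{for }t\le\bar\tau\,.
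\end{align}

\smallskip\noindent\textbf{Step 3: the error grows more slowly than the signal.} For $t\le\bar\tau$, every point $x$ of the segment from $\bar X_t$ to $X_t$ has $\|x\|\le1+s_0$ and $\loc(x)\le s_0$. So Lemma~\ref{lem:remainder} gives
\[
\rho\ip\xi{r(X)-r(\bar X)}\ge-(J-1+o(1))\|\xi\|^2\,,\qquad\rho\|r(\bar X)\|\le CN^{11b-\frac12}\,.
\]
Since $\xi\perp u$, it follows that
\[
\frac12\frac d{dt}\|\xi\|^2\le(J-1+\eta+o(1))\|\xi\|^2+CN^{11b-\frac12}\|\xi\|\,.
\]
By Gr\"onwall's inequality, $\|\xi_t\|\le N^{12b-1/2}e^{(J-1)t}$ for $t\le\bar\tau$. By~\eqref{eq:T} and~\eqref{eq:radius},
\[
\|\xi_t\|/\rho_t\le N^{13b-3/(8\kappa)}<s_0\,.
\]
In view of~\eqref{eq:loc}, this means that $\sigma>\tau\wedge T$. Using Lemma~\ref{lem:remainder} once more, we conclude that
\begin{align}\label{eq:r-bound}
\loc(X_t)\le s_0\,,\qquad\rho_t\|r(X_t)\|\le N^{13b-\frac12}e^{(J-1)t}\qquad\text{for }t\le\tau\wedge T\,.
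\end{align}

\smallskip\noindent\textbf{Step 4: the discounted overlap stabilizes.} The process $\Theta_t=e^{-\lambda t}\zeta_t$ satisfies
\begin{align}\label{eq:Theta}
d\Theta_t=e^{-\lambda t}\rho_t\big(\sqrt{2/n}\,\ip u{dB_t}-\ip u{r(X_t)}\,dt\big)\,.
\end{align}
Note that $\lambda-(J-1)\ge1/2$. Bound the drift by~\eqref{eq:r-bound}, and the martingale by~\eqref{eq:radius} and Doob's inequality. For each $t_0\in\{0,t_1\}$ this gives
\begin{align}\label{eq:stable}
|\Theta_t-\Theta_{t_0}|\le N^{14b-\frac12}e^{-t_0/2}\qquad\text{for }t_0\le t\le\tau\wedge T\,.
\end{align}
Take $t_0=0$. For $t\le\tau\wedge t_1$ we get $|\ip{X_t}u|\le2N^{15b-1/2+30b\lambda}=o(1)$. Hence $\tau>t_1$ and $|\ip{X_{t_1}}u|=o(1)$.

\smallskip\noindent\textbf{Step 5: the discounted overlap is not too small.} Let $\tilde\zeta_0$ be an independent copy of $\zeta_0$. Let $\tilde Z$ solve~\eqref{eq:lift} with the same $B$, starting from $\Pi Z_0+\tilde\zeta_0u$. Then $\tilde Z$ has the same law as $Z$, and it is independent of $\zeta_0$. Steps 1--4 apply to both processes. By~\eqref{eq:gronwall},
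\begin{align}\label{eq:two}
\big(\E\|Z_t-\tilde Z_t\|^2\big)^{1/2}\le2N^{-\frac12+\frac3{20\kappa}}\qquad\text{for }t\le t_1\,.
\end{align}

For $t\le t_1$, convexity of $\loc$ and~\eqref{eq:r-bound} show that $\loc\le s_0$ on the segment from $X_t$ to $\tilde X_t$. By Lemma~\ref{lem:remainder},
\[
\big|\rho\ip u{r(X)}-\tilde\rho\ip u{r(\tilde X)}\big|\le Cs_0\big(|\rho-\tilde\rho|+\rho\|X-\tilde X\|\big)\le Cs_0\|Z-\tilde Z\|\,.
\]
Integrate~\eqref{eq:Theta} over $[0,t_1]$ for both processes. Since $\frac3{20}<\frac14$, the bound~\eqref{eq:two} shows that the two drift terms differ by $o(N^{-1/2})$ in probability. By~\eqref{eq:two} and It\^o's isometry, so do the two martingale terms. Therefore
\[
\sqrt N\,\Theta_{t_1}=\sqrt N\,\zeta_0+\sqrt N\,(\tilde\Theta_{t_1}-\tilde\zeta_0)+o_{\p}(1)\,.
\]
The first term on the right is a standard Gaussian, independent of the second. Their sum thus has density at most $1$. It follows that $|\Theta_{t_1}|\ge2N^{-b-1/2}$ with probability $1-o(1)$.

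Suppose that all these estimates hold and that $\tau>T$. Then~\eqref{eq:stable} with $t_0=t_1$ gives $|\Theta_T|\ge N^{-b-1/2}$. By~\eqref{eq:T},
\[
\rho_T\ge|\zeta_T|\ge N^{-b-\frac12}e^{(J-\eta)T}\ge N^{\frac1{8\kappa}-2b}>N^b\,.
\]
This contradicts~\eqref{eq:radius}, so $\tau\le T$.
\end{proof}

\subsection{Mixing after the hitting time}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The angle between $u$ and one of $\pm v$ is at most $\arcsin(2\eta)\le\varphi_0/4$. So $|\ip xu|\ge1/2$ on $\cC$. By Proposition~\ref{prop:hit}, $X_{t_1}\notin\cC$ with probability $1-o(1)$. Item (2) of Lemma~\ref{lem:caps} then gives the first claim, with $c(\kappa)=30b$.

For the second claim, let $t=3\log N$. With probability $1-o(1)$ we have $\tau\le T$, so that $t-\tau\ge2\log N$. The point $X_\tau$ is within angle $\varphi_0/2$ of $v$ or of $-v$. Apply the strong Markov property and item (3) of Lemma~\ref{lem:caps}. On $[\tau,t]$, with probability $1-o(1)$, the dynamics agrees with the dynamics reflected in the corresponding cap.

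Now apply~\eqref{eq:gradient} on that cap, with $c_0=1/2$. After time $2\log N$, the reflected dynamics is within $O(N^{-1/2})$ of $\pi_\alpha(\cdot\mid\cC_\pm)$ in total variation, from any starting point. So $P^t_\nu$ is within $o(1)$ of
\[
p\,\pi_\alpha(\cdot\mid\cC_+)+(1-p)\,\pi_\alpha(\cdot\mid\cC_-)
\]
for some $p\in[0,1]$. Since $P^t_\nu$ is invariant under $x\mapsto-x$, the same holds with $1-p$ in place of $p$, and hence with $1/2$. That mixture is $\pi_\alpha(\cdot\mid\cC)$, which is within $e^{-N}$ of $\pi_\alpha$.
\end{proof}

\end{document}
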